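# Polynomial Time Learning of LR(k) Linear Languages with a Center Marker from Queries and a Representative Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for every fixed $k$, the languages of LR($k$) linear grammars with a center marker are exactly learnable in polynomial time from membership queries, equivalence queries and a representative sample. Hypotheses are programs with a polynomial time membership test, not grammars. The result also covers deterministic one-turn pushdown automata, given in a normal form, which turn at the marker. For functions computed by unambiguous finite transducers, yes/no membership queries and equivalence queries suffice without any sample. For LR($k$) linear grammars without a marker, we obtain the first result with an extra time factor, exponential in the size of a finite automaton which locates the center.

**Keywords:** learning via queries, linear language, LR grammar, rational function, representative sample.

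## 1 Introduction

Regular languages are learnable in polynomial time from membership and equivalence queries [2], and also from membership queries and a representative sample [1]. It is natural to ask how far these results extend to linear languages.

Positive results are known for even linear languages [19], for the class DL of [11], and for deterministic two-tape automata [22]. Tajima and Kotani [17] learn strict deterministic linear languages from both kinds of queries and a representative sample. In these classes, a word can be parsed deterministically from its two ends. The context read so far then characterizes the current nonterminal, and membership queries test its language.

The standard notion of a deterministic grammar is, however, that of an LR($k$) grammar [14]. Such a grammar may delay every decision until the center of the word. A context need not characterize a nonterminal. Two words of one nonterminal need not be interchangeable in all contexts either, as is required in [9]. Among pushdown machines, deterministic one-counter automata have recently been shown to be polynomial time learnable [15], but a counter cannot store a word.

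In this paper, we prove three results for fixed $k$. In all of them, equivalence queries are asked about hypotheses which are not grammars but have a polynomial time membership test.

1. LR($k$) linear grammars with a center marker are polynomial time learnable from the two kinds of queries and a representative sample (Theorem 3). We measure the size of the grammar, not of its parser.
2. If boundedly many right parts can follow each left part, the sample is unnecessary. The same proof learns functions given by unambiguous transducers (Theorem 4).
3. Without a marker, LR($k$) linear grammars are learnable from the queries and the sample, with an extra factor exponential in the size of an automaton locating the center (Theorem 5).

To our knowledge these results are new. Earlier learners for rational functions treat subsequential transducers with queries that return the output [20], or identify a normal form with look-ahead from given data [8]. Our theorems do not contain that of [17], whose class needs no marker.

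The marker does not tell which letters on its two sides are generated together. This hidden alignment is also the main difficulty in learning transducers [5]. Our learner never finds it. For any left part, it builds an automaton for *all* the possible right parts. It then treats these automata as the entries of an observation table over a noncommutative ring.

The first step adapts Angluin's method [1], and the new point is that one sample serves every left part (Lemma 1). The second step follows the learner for multiplicity automata [6] and the counterexample analysis of [16]. Regarding one tape as a noncommutative weight is due to Harju and Karhumäki [10]. Substitution of matrices for letters is used in [4, 21], and we rely on the rank algorithm of [13].

## 2 Preliminaries

Let $\Sigma$ be an alphabet and $\#\notin\Sigma$. The empty word is $\varepsilon$. We write $u\backslash L=\{v\mid uv\in L\}$ and $L/v=\{u\mid uv\in L\}$. A DFA is a deterministic finite automaton, and its transitions may be undefined.

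A *linear grammar* $G$ has a start symbol $S$ and a set $P$ of rules of the forms $A\to uBv$ and $A\to w$, where $u,v,w$ are terminal words. Its size is $|G|=\sum_{A\to\beta\in P}(1+|\beta|)$. The language of a nonterminal $A$ is $L_G(A)$, and $L(G)=L_G(S)$. We assume that every nonterminal is reachable and live.

The grammar is *marked* if every rule is $A\to uBv$ or $A\to u\#v$ with $u,v\in\Sigma^*$. For $L\subseteq\Sigma^*\#\Sigma^*$ and $x\in\Sigma^*$, the *section* at $x$ is
$$L_x=\{y\mid x\#y\in L\}.$$

To define LR($k$) grammars, add a rule $S'\to S$ with a new start symbol. Consider two derivations
$$S'\overset{*}{\Rightarrow}\alpha Av\Rightarrow\alpha\beta v,\qquad S'\overset{*}{\Rightarrow}\gamma Bv''\Rightarrow\alpha\beta v',$$
where $v$ and $v'$ are terminal words which are equal or have the same first $k$ letters. A linear grammar is *LR($k$)* if this always implies $\gamma=\alpha$, $B=A$ and $v''=v'$. Such a grammar is unambiguous [14].

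## 3 Our Target Language

**Definition 1.** A marked grammar $G$ with $L=L(G)$ is *$k$-stable* if it is unambiguous and
$$uwz\backslash L=uw'z\backslash L$$
whenever $S\overset{*}{\Rightarrow}uAzv$, $|z|=k$ and $w,w'\in L_G(A)$.

Nothing is required for a left context $u$ in which $A$ cannot occur. The learner does not know which contexts these are.

A *marked one-turn automaton* is a deterministic pushdown automaton in the following normal form.

- It pushes one symbol on each letter before $\#$, and it only changes its state on $\#$.
- After $\#$, each pair of a state and a top symbol is either *reading* or *popping*. A reading pair reads a letter and keeps the stack. A popping pair pops without reading. The bottom symbol is never popped.
- It accepts if the input is exhausted in a reading pair which is declared final.

**Theorem 1.**

*(a) Every marked LR($k$) grammar is $k$-stable.*

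*(b) Every unambiguous marked grammar whose sections have at most one word is $0$-stable.*

*(c) Every marked one-turn automaton has an equivalent $1$-stable grammar of polynomial size.*

*Proof.* (a) We show that every LR($k$) linear grammar, marked or not, satisfies
$$S\overset{*}{\Rightarrow}uAzv,\quad |z|=k,\quad w\in L_G(A),\quad uwzv'\in L\quad\Longrightarrow\quad S\overset{*}{\Rightarrow}uAzv'. \tag{1}$$
Let $A=\sigma_0\Rightarrow\cdots\Rightarrow\sigma_n=w$. By assumption $u\sigma_nzv'$ is a sentential form. Suppose that $u\sigma_izv'$ is one, with $i\ge1$. Compare the last step of its derivation with the step $u\sigma_{i-1}zv\Rightarrow u\sigma_izv$. The two resulting forms agree up to at least $k$ letters after the right-hand side inserted by the latter step. By the LR($k$) condition, $u\sigma_{i-1}zv'$ is a sentential form. Induction gives (1). Its conclusion implies $uw'zv'\in L$ for all $w'\in L_G(A)$, which proves (a).

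(b) Let $S\overset{*}{\Rightarrow}uAv$ and $w\in L_G(A)$. Since $w$ contains $\#$, the quotient $uw\backslash L$ has at most one word. Hence it is $\{v\}$ for every such $w$.

(c) We use nonterminals $[q,X]$ and $[q,X,p]$ for states $q,p$ and stack symbols $X$. The start symbol is the pair of the initial state and the bottom symbol. The rules are the following.

- $[q,X]\to a[q',X']$, if $(q,X)$ on $a$ pushes $X'$ and enters $q'$.
- $[q,X]\to[q,X,p]$, if $(p,X)$ is final.
- $[q,X,p]\to\#$, if $(q,X)$ on $\#$ enters $p$.
- $[q,X,p']\to[q,X,p]\,b$, if the reading pair $(p,X)$ on $b$ enters $p'$.
- $[q,X,p']\to a[q',X',p]$, if $(q,X)$ on $a$ pushes $X'$ and enters $q'$, and $(p,X')$ pops and enters $p'$.

Useless nonterminals are deleted. Derivations from $[q,X,p]$ correspond bijectively to runs which start in $(q,X)$, read $\#$, and end in $p$ with the same stack, never popping this $X$. This follows by induction, considering the last move. Therefore derivations from the start symbol correspond bijectively to accepting runs, and the grammar is unambiguous.

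A nonterminal $[q,X]$ has only empty right contexts, so $1$-stability requires nothing of it. If $u[q,X,p]v$ is a sentential form, the automaton reaches the same configuration on $uw$ for all words $w$ of $[q,X,p]$. This configuration determines $uw\backslash L$. □

Part (b) covers transducers. Turn each transition from $p$ to $q$ with input $u$ and output $v$ into the rule $p\to u\,q\,v^{\mathrm{rev}}$, where $v^{\mathrm{rev}}$ is the reversal. Add $S\to p$ for each initial state and $p\to\#$ for each final state. If the transducer computes a function $f$ and has at most one accepting path for each input, we obtain a $0$-stable grammar for $\{x\#f(x)^{\mathrm{rev}}\}$. Every rational function has such an unambiguous transducer [7].

For example, the grammar
$$S\to C\mid D,\qquad C\to aCb\mid c\#,\qquad D\to aDbb\mid d\#$$
is $0$-stable. The quotient $a^i\backslash L/b^j$ determines $i-j$ and $2i-j$, so these quotients are pairwise distinct. Any linear grammar for $L$ has sentential forms $a^iAb^j$ with $i+j$ unbounded. Thus none of them satisfies $u\backslash L/v=L_G(A)$ for all sentential forms $uAv$, which is the property used in [17].

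## 4 Queries and Probabilistic Learning

Let $G$ be the target grammar and $L=L(G)$. The learner knows $\Sigma$ and $k$.

**Membership query.** The learner gives a word and is told whether it belongs to $L$.

**Equivalence query.** The learner gives a hypothesis. The answer is "yes" if it accepts exactly $L$, and is otherwise a word on which it errs.

As with the extended equivalence queries of [12], hypotheses need not be target grammars. Whether one of our hypotheses accepts a word is decidable in time polynomial in its size and the length of the word. We denote by $\ell$ the length of the longest counterexample.

A *probabilistic learner* uses membership queries and labeled examples drawn from an unknown distribution. Given $\eta,\delta>0$, it must with probability at least $1-\delta$ output a hypothesis whose error probability is at most $\eta$.

## 5 A Representative Sample

In this section and the next, $G$ is $k$-stable. For a finite set $R\subseteq L$, let $G_R$ consist of the rules used in the derivations of the words in $R$. Put $L^R=L(G_R)$, and let $\|R\|$ be the total length of $R$.

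**Definition 2 ([17]).** The set $R$ is a *representative sample* if $G_R=G$.

For $x\in\Sigma^*$, we define
$$U(x)=\{x\#,\ \#\#\}\cup\{uwz\mid u\text{ is a prefix of }x,\ w\text{ is a factor of a word in }R,\ z\in\Sigma^{\le k}\}.$$
Many of these words may be unrelated to $L_x$. The next lemma shows that they nevertheless represent all the quotients we need.

**Lemma 1.** *If $x\#y\in L^R$ and $v$ is a prefix of $y$, then $x\#v\backslash L=s\backslash L$ for some $s\in U(x)$.*

*Proof.* Let the derivation of $x\#y$ use the rules $A_i\to u_iA_{i+1}v_i$ for $0\le i<n$, and then $A_n\to u_n\#v_n$. Thus $x=u_0\cdots u_n$ and $y=v_n\cdots v_0$. Write $v=v'z$ with $|z|=\min(k,|v|)$.

If $v'$ is a prefix of $v_n$, then $u_n\#v'$ is a factor of a word in $R$. So $x\#v$ itself is in $U(x)$.

Otherwise $|z|=k$ and $v'=v_n\cdots v_{i+1}e$, where $i<n$ and $e$ is a nonempty prefix of $v_i$. Put
$$u=u_0\cdots u_i,\qquad w=u_{i+1}\cdots u_n\#v_n\cdots v_{i+1}\in L_G(A_{i+1}).$$
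Then $x\#v=uwez$, and a sentential form begins with $uA_{i+1}ez$. The rule $A_i\to u_iA_{i+1}v_i$ is in $G_R$. Hence there is $w'\in L_G(A_{i+1})$ such that $w'e$ is a factor of a word in $R$. Apply stability with the first $k$ letters of $ez$, and take quotients by the remaining letters. We get $uwez\backslash L=uw'ez\backslash L$, and $uw'ez\in U(x)$. □

**[Automaton construction]** Let $T\subseteq\Sigma^*$ be a finite set containing $\varepsilon$.We write $s\equiv s'$ if $st\in L\Leftrightarrow s't\in L$ for every $t\in T$. We call $T$ *consistent* if $s\equiv s'$ implies $sb\equiv s'b$ for all $s,s'\in U(x)$ and $b\in\Sigma$. If a test $t$ shows that this fails, we add $bt$ to $T$. This splits a class of $U(x)$. Starting from $\{\varepsilon\}$, we therefore reach a consistent set after fewer than $|U(x)|$ additions.

For a consistent $T$, we define a DFA $D_R(x)$. Its states are the classes $[s]$ of $U(x)$, and its initial state is $[x\#]$. A state $[s]$ is final if $s\in L$. There is a transition from $[s]$ to $[s']$ on $b$ if $sb\equiv s'$. Consistency makes this well defined. With membership queries, the construction takes time polynomial in $|x|$, $\|R\|$ and $|\Sigma|$ for fixed $k$.

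**Lemma 2.** *For every consistent $T$, the DFA $D_R(x)$ accepts all words of $(L^R)_x$. If $R$ is representative, it accepts exactly $L_x$.*

*Proof.* Suppose that each prefix $v$ of $y$ has a word $s_v\in U(x)$ with $s_v\backslash L=x\#v\backslash L$. Words with equal quotients are equivalent under $\equiv$. Thus $s_\varepsilon\equiv x\#$, and $s_vb\equiv s_{vb}$ for each prefix $vb$ of $y$. The DFA reaches $[s_y]$ on $y$, and so accepts $y$ if and only if $y\in L_x$.

By Lemma 1, the supposition holds for $y\in(L^R)_x$. If $R$ is representative, it holds for every $y$. Indeed, Lemma 1 supplies $s_v$ when $x\#v\backslash L$ is nonempty, and otherwise we take $s_v=\#\#$. □

## 6 The Learning Algorithm

Lemma 2 uses new membership queries for each $x$, while a hypothesis must work without queries. It remains to learn how $L_x$ depends on $x$.

**[Matrix values]** A *point* of dimension $d$ is a tuple $Z=(Z_b)_{b\in\Sigma}$ of $d\times d$ matrices. Its entries are in $\mathbb Q$, or in the field $\mathbb Q(t)$ of rational functions.

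Let a DFA $D$ have transition matrices $M_b$, initial row vector $\iota$ and final column vector $\varphi$. Its *value* at $Z$ is the $d\times d$ matrix
$$D(Z)=(\iota\otimes I)\Bigl(I-\sum_bM_b\otimes Z_b\Bigr)^{-1}(\varphi\otimes I),$$
and is defined when the inverse exists. For $y=b_1\cdots b_n$, put $Z_y=Z_{b_1}\cdots Z_{b_n}$. For a point over $\mathbb Q$, expanding the inverse gives the power series
$$D(tZ)=\sum_{y\in L(D)}t^{|y|}Z_y. \tag{2}$$
For an array $H$ of DFAs, $H(Z)$ is the block matrix of their values.

**Lemma 3.** *Let $G'$ be an unambiguous marked grammar, and let $p_1,\dots,p_r,q_1,\dots,q_r\in\Sigma^*$. Let $H$ be an $r\times r$ array whose $(i,j)$ entry accepts $L(G')_{p_jq_i}$. If $H(Z)$ is defined and invertible at a point over $\mathbb Q$, then $r\le|G'|$.*

*Proof.* Split the rules into the forms $A\to aB$, $A\to Bb$, $A\to B$ and $A\to\#$. This preserves unambiguity and uses $n\le|G'|$ nonterminals. Define
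$$f_A(x)=\sum_{y:\ A\overset{*}{\Rightarrow}x\#y}t^{|y|}Z_y,$$
and let $f(x)$ be the $d\times nd$ block row of these series.

Let the $(B,A)$ block of a matrix $N$ be the sum of $tZ_b$ over the rules $A\to Bb$, plus $I$ if $A\to B$ is a rule. Let the $(B,A)$ block of $E_a$ be $I$ if $A\to aB$ is a rule, and zero otherwise. Each word has at most one derivation from each nonterminal. Classifying derivations by their first rule therefore gives
$$f(ax)=f(ax)N+f(x)E_a .$$
Unambiguity also excludes cycles of rules $A\to B$. Hence $N$ is nilpotent at $t=0$, and $I-N$ is invertible over the power series. We obtain $f(ax)=f(x)E_a(I-N)^{-1}$.

It follows that $f_S(pq)=f(q)g(p)$ for an $nd\times d$ matrix $g(p)$ independent of $q$. By (2), the rank of $H(tZ)$ is at most $nd$. Its determinant is a rational function which is nonzero at $t=1$, so its rank is $rd$. Thus $r\le n$. □

We use the following known theorem.

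**Theorem 2 (Ivanyos, Qiao and Subrahmanyam [13]).** *Let $B_1,\dots,B_m$ be square matrices of equal order over $\mathbb Q$. The ratio*
$$\frac1d\operatorname{rank}\sum_iB_i\otimes Z_i$$
*has a maximum over all $d\ge1$ and all $d\times d$ matrices $Z_i$ over $\mathbb Q$. This maximum is an integer, and matrices attaining it can be computed in deterministic polynomial time.*

**Lemma 4.** *Let $H$ be an $(r+1)\times(r+1)$ array of DFAs. Suppose that $H(Z)$ is defined and has rank greater than $rd$ at some point of dimension $d$ over $\mathbb Q(t)$. Then we can compute, in time polynomial in the size of $H$, a point over $\mathbb Q$ at which $H$ is defined and invertible.*

*Proof.* By substituting a suitable rational number for $t$, we may assume that $Z$ is over $\mathbb Q$. Take the disjoint union of all the entries of $H$, with $n$ states and transition matrices $M_b$. Let row $i$ of a matrix $V$ indicate the initial states of the DFAs in row $i$ of $H$. Let column $j$ of a matrix $W$ indicate the final states of those in column $j$.

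With variables $z_0$ and $z_b$ for $b\in\Sigma$, put
$$K=z_0I-\sum_bz_bM_b,\qquad \Lambda=\begin{pmatrix}K&z_0W\\ z_0V&0\end{pmatrix}\oplus K\oplus(z_0).$$
The matrix $\Lambda$ is linear in the variables and has order $\nu=2n+r+2$.

Substitute $z_0=I$ and $z_b=Z_b$. Then $K$ is invertible, and its Schur complement in the first summand is $-H(Z)$. So $\Lambda$ has rank $(2n+1)d+\operatorname{rank}H(Z)>(\nu-1)d$. By Theorem 2, the maximum ratio is $\nu$, and we can compute a substitution $Z'_0,Z'_b$ making $\Lambda$ invertible.

All three summands are then invertible, and in particular so is $Z'_0$. Multiplication by $I\otimes(Z'_0)^{-1}$ shows that the matrices $(Z'_0)^{-1}Z'_b$ form the required point. □

**[Make a hypothesis]** Let $O$ be any map from $\Sigma^*$ to DFAs.

A *table* of order $r$ consists of words $p_1,\dots,p_r,q_1,\dots,q_r$ and a point $Z$ over $\mathbb Q$, at which the array $(O(p_jq_i))_{i,j}$ is defined and invertible. Its hypothesis stores $Z$ and the DFAs
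$$O(p_j),\quad O(q_i),\quad O(p_jq_i),\quad O(p_jaq_i)\qquad(a\in\Sigma).$$
It rejects all words outside $\Sigma^*\#\Sigma^*$.

On input $x\#y$, let $Y_b$ be the matrix with indices $0,\dots,|y|$ whose $(i-1,i)$ entry is $1$ if the $i$-th letter of $y$ is $b$. Its other entries are zero. We form the point
$$Z^y_b=(1-t)\,Y_b\otimes I_d+t\,I_{|y|+1}\otimes Z_b,$$
where $d$ is the dimension of $Z$. The *corner* of a matrix of this order is its entry in row $(0,1)$ and column $(|y|,1)$.

At $t=0$, the matrix $\sum_bM_b\otimes Z^y_b$ is nilpotent for every DFA $D$. Hence $D(Z^y)$ is defined and has no pole at $0$. Moreover, the $(0,|y|)$ entry of $Y_{y'}$ is $1$ for $y'=y$ and $0$ otherwise. Therefore
$$\text{the corner of }D(Z^y)\text{ at }t=0\text{ is }1\text{ if }D\text{ accepts }y,\text{ and }0\text{ otherwise.} \tag{3}$$

Write $\langle u\rangle$ for the value of $O(u)$ at $Z^y$. Let $\mathrm{row}(q)$ be the block row $(\langle p_jq\rangle)_j$, and let $\mathrm{col}(p)$ be the block column $(\langle pq_i\rangle)_i$. Let $\mathbf H$ have the columns $\mathrm{col}(p_j)$, and let $\mathbf H_a$ have the columns $\mathrm{col}(p_ja)$.

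At $t=1$, up to a permutation, $\mathbf H$ is a direct sum of $|y|+1$ copies of the invertible matrix of the table. So $\mathbf H$ is invertible over $\mathbb Q(t)$. We define
$$\lambda(\varepsilon)=\mathbf H^{-1}\mathrm{col}(\varepsilon),\qquad \lambda(ua)=\mathbf H^{-1}\mathbf H_a\lambda(u),\qquad h(x)=\mathrm{row}(\varepsilon)\lambda(x).$$
The hypothesis accepts $x\#y$ if the corner of $h(x)$ has no pole at $t=0$ and has the value $1$ there. For the empty table, we take $d=1$, $Z=0$ and $h=0$.

This test takes polynomial time. The inverses have polynomial order and are nested only twice. By Cramer's rule, the entries of each have a common denominator, and all degrees and coefficient lengths are polynomial. The same holds for the product of $O(|x|+1)$ such matrices which gives $h(x)$.

**Lemma 5.** *Suppose that the answer of the hypothesis on $x\#y$ differs from that of $O(x)$ on $y$. Then the table can be extended to order $r+1$. The new $p$ is $\varepsilon$ or some $p_ja$, and the new $q$ is a suffix of $x$. This takes polynomially many calls to $O$, and time polynomial in the hypothesis, $|x\#y|$ and the returned DFAs.*

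*Proof.* By (3), we have $h(x)\ne\langle x\rangle$. Put
$$\Delta(p,q)=\langle pq\rangle-\mathrm{row}(q)\,\mathbf H^{-1}\mathrm{col}(p).$$
Let $x=a_1\cdots a_n$ and $g_i=\mathrm{row}(a_{i+1}\cdots a_n)\,\lambda(a_1\cdots a_i)$. Then $g_n=h(x)$ and $\langle x\rangle-g_0=\Delta(\varepsilon,x)$. Writing $\lambda_j$ for the $j$-th block of $\lambda$, we also have
$$g_{i-1}-g_i=\sum_{j=1}^r\Delta(p_ja_i,\ a_{i+1}\cdots a_n)\,\lambda_j(a_1\cdots a_{i-1}).$$
These differences add up to $\langle x\rangle-h(x)\ne0$. Hence one of the $nr+1$ matrices $\Delta(p,q)$ above is nonzero. We compute them all, choose such a pair, and add it to the table.

At $Z^y$, the enlarged array has rank $\operatorname{rank}\mathbf H+\operatorname{rank}\Delta(p,q)$. This exceeds $r$ times the dimension of $Z^y$. Lemma 4 supplies the point of the new table. □

The complete learner is given in Fig. 1.

```
INPUT:  a representative sample R;
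OUTPUT: a hypothesis accepting L;
begin
  let O(x) be D_R(x), constructed when it is first needed;
  start with the empty table;
  while (the equivalence query returns a counterexample x#y)
    extend the table by Lemma 5;
  output the hypothesis of the table;
end.
```

**Fig. 1.** The exact learner for $k$-stable grammars

**Theorem 3.** *Fix $k$. The language of a $k$-stable grammar $G$ is exactly learnable from membership queries, equivalence queries on the hypotheses above, and a representative sample $R$. The learner asks at most $|G|+1$ equivalence queries. Its time is polynomial in $|G|$, $|\Sigma|$, $\|R\|$ and $\ell$. In particular, this holds for marked LR($k$) grammars and for the grammars of marked one-turn automata.*

*Proof.* By Lemma 2, $O(x)$ accepts exactly $L_x$. So Lemma 5 applies to every counterexample. By Lemma 3, the order of the table never exceeds $|G|$.

We have $|p_j|<j$ and $|q_i|\le\ell$, so $O$ is called only on words of length at most $|G|+\ell$. Each point $Z$ is computed afresh from the DFAs of the table. Its size is therefore polynomial, independently of the earlier points. The last statement follows from Theorem 1. □

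## 7 Removing the Sample or the Marker

The sample can be collected during learning if the sections are small.

**Theorem 4.** *Fix $k$. Let $G$ be $k$-stable, and suppose that every section has at most $m$ words. Then $L(G)$ is exactly learnable from membership and equivalence queries alone, in time polynomial in $|G|$, $|\Sigma|$, $m$ and $\ell$. In particular, this holds with $m=1$ for functions given by unambiguous transducers.*

*Proof.* For any finite $R\subseteq L$, we first construct a DFA $O_R(x)$ such that
$$(L^R)_x\subseteq L(O_R(x))\subseteq L_x. \tag{4}$$
List the words $y$ accepted by $D_R(x)$ in order of length, and query each $x\#y$. If the list ends without a negative answer, return the DFA. Lemma 2 then gives (4). On a negative answer, add all suffixes of $y$ to $T$, restore consistency, and begin again.

Let $y=b_1\cdots b_n$ receive a negative answer. Its accepting path gives words $s_0=x\#,s_1,\dots,s_n$ in $U(x)$ with $s_{i-1}b_i\equiv s_i$. Since $s_0y\notin L$ and $s_n\in L$, some suffix $b_{i+1}\cdots b_n$ distinguishes $s_{i-1}b_i$ from $s_i$. Thus $\equiv$ is strictly refined on $U(x)\cup U(x)\Sigma$, and there are polynomially many repetitions.

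Each repetition lists at most $m+1$ words. By deleting cycles, we see that the first $m+1$ words of a DFA with at most $|U(x)|$ states have length below $(m+1)|U(x)|$. So the construction takes polynomial time.

The learner starts with $R=\emptyset$ and works in stages $e=1,2,\dots$. In stage $e$, it runs the loop of Fig. 1 from the empty table with $O=O_R$. Unless the teacher answers "yes", the stage ends in one of two ways.

1. A counterexample $x\#y$ is given for which $O_R(x)$ is also wrong on $y$. By (4), it belongs to $L-L^R$. We add it to $R$.
2. The table reaches order $e$. For all $i,j$, we add to $R$ every word $p_jq_i\#y$ with $y\in L(O_R(p_jq_i))$.

Every counterexample not of the first kind extends the table by Lemma 5. So each stage ends.

Suppose that $e>|G|$. In the second case, Lemma 3 applied to $G_R$ shows that some entry does not accept exactly its section of $L^R$. (If $R$ is empty, this holds because an invertible matrix is nonzero.) By (4), one of the added words lies in $L-L^R$. In both cases, therefore, $G_R$ gains a rule. There are at most $|G|+|P|+1$ stages.

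Finally, stage $e$ adds at most $e^2m$ words, whose left parts have length at most $e+\ell$. Every $y\in L_x$ satisfies $|y|\le|G|(|x|+1)$. Otherwise its derivation in the split grammar of Lemma 3 repeats a nonterminal while generating only letters of $y$, and pumping makes $L_x$ infinite. Thus $\|R\|$ stays polynomial, and so does the total time. □

Next, let $G$ be an LR($k$) linear grammar without a marker. Form $G^\#$ by replacing each rule $A\to w$, $w\in\Sigma^*$, with $A\to w\#$. Let $\dashv$ be a new symbol. A *locator* is a DFA $J$ such that, for each $x\#y\in L(G^\#)$, the shortest prefix of $xy\dashv^k$ accepted by $J$ has length $|x|+k$.

A locator always exists. Consider the words $uwz$ such that $S\overset{*}{\Rightarrow}uAv\Rightarrow uwv$ with $w\in\Sigma^*$, and $z$ consists of the first $k$ letters of $v\dashv^k$. They form a regular set, since a nondeterministic automaton need only remember a position in a rule and $k$ letters of right context. If such a word is a prefix of $xy\dashv^k$, the LR($k$) condition applied to the last derivation step of $xy$ gives $uw=x$.

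**Theorem 5.** *Fix $k$. Let $G$ be an LR($k$) linear grammar which has a locator with $c$ states, not given to the learner. Then $L(G)$ is exactly learnable from membership queries, equivalence queries and a representative sample in time*
$$2^{O(|\Sigma|\,c\log(c+1))}\cdot\mathrm{poly}(|G|,|\Sigma|,\|R\|,\ell).$$

*Proof.* The derivations of $G$ and $G^\#$ correspond bijectively. By (1), $G^\#$ is $k$-stable.

Suppose first that a locator $J$ is known. We use it to insert $\#$ into the sample and into the counterexamples. A word $x\#y$ belongs to $L(G^\#)$ exactly when $xy\in L(G)$ and $J$ places the marker after $x$. So membership queries can be simulated. A hypothesis for $L(G)$ inserts the marker by $J$, rejects if this fails, and then applies the marked hypothesis. Theorem 3 now applies.

For unknown $J$, enumerate all DFAs by their number of states and interleave these simulations. In round $i$, each of the first $i$ simulations makes one more step. We stop when any equivalence query is answered "yes". A locator appears among the first $2^{O(|\Sigma|c\log(c+1))}$ DFAs, and interleaving has polynomial overhead. □

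**Theorem 6.** *Under the assumptions of Theorem 4, $L(G)$ is probabilistically learnable with membership queries. The same holds under those of Theorems 3 and 5, with no sample supplied, if the learner knows $|P|$ and a number $\mu>0$ such that each rule is used by a random example with probability at least $\mu$. With probability at least $1-\delta$, the respective time bounds hold up to a polynomial in $1/\eta$, $\log(1/\delta)$ and, where it is used, $1/\mu$. Here $\ell$ is the length of the longest example.*

*Proof.* We use the conversions of [2, 18]. Where a sample is needed, draw $\lceil\mu^{-1}\ln(2|P|/\delta)\rceil$ examples and keep the positive ones. Some rule is missed with probability at most $\delta/2$.

Replace the $i$-th equivalence query by a test on $\lceil\eta^{-1}(\ln(2/\delta)+i\ln2)\rceil$ new examples. A hypothesis with error above $\eta$ passes it with probability at most $2^{-i}\delta/2$. These probabilities sum to at most $\delta/2$. □

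## 8 Conclusions

For fixed $k$, LR($k$) linear grammars with a center marker can be learned in polynomial time from queries and a representative sample. For functions given by unambiguous transducers, the sample is not needed. The sample plays a new role in the proof: together with membership queries, it determines a whole regular section of the target for every left part.

We have not obtained polynomial time for all LR($k$) linear grammars. The bound of Theorem 5 is exponential in the size of a locator, and Theorem 4 does not apply to infinite sections. Whether either restriction can be removed remains open.
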